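# Resolution limits of truncated entropy expansions in Gaussian-mixture variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The entropy of a mixture can be expanded in the overlaps of its components. Zobay (2014) based a variational method on cutting this expansion after the pairs. We study what this method, and its extension to any even order $m$, can achieve when the number of Gaussian components and their covariances are unrestricted. Targets are positive continuous densities on $\mathbb R^d$ with polynomially bounded logarithm. The truncated objective bounds the Kullback-Leibler distance from above, and its infimum is zero only if the target is itself a mixture of at most $m$ Gaussians. For $d\ge2$, the worst-case value of the infimum is
$$\frac d2\Big(\frac{m\log m}{m-1}-1\Big)-\log m-\frac12\log d$$
up to an absolute additive constant. For sufficiently light-tailed generalized normal targets, all near-optimal mixtures are this far from the target in true Kullback-Leibler distance. As $m$ grows, the worst-case error tends to zero for $d=1$, stays bounded for $d=2$, and diverges for $d\ge3$. For individual targets, we bound the infimum from both sides in terms of Augustin information, with constants independent of dimension.

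**AMS 2000 subject classifications:** Primary 62F15; secondary 62E17, 94A17.

**Keywords and phrases:** Variational inference, normal mixtures, mixture entropy, inclusion-exclusion, cutoff rate.

## 1. Introduction

Variational Bayes (VB) replaces a target density $p$ by a tractable trial function $q$ that makes the Kullback-Leibler (KL) distance
$$\mathrm{KL}(q|p)=\int q\log\frac qp \tag{1}$$
small. Mixtures are attractive trial functions (Jaakkola and Jordan 1998), since for wide classes of targets (1) can be driven to zero by adding Gaussian components. Quantitative results of this kind are given by Huix et al. (2024) and Petit-Talamon et al. (2025). However, the entropy of a mixture has no closed form, and deterministic algorithms usually replace it by a bound.

Zobay (2014) obtained such a bound from an expansion of the entropy in overlaps of one, two, three or more components. He found that the terms alternate in sign up to fourth order, conjectured that this continues, and proved that the first two orders give a lower bound. This bound is exact wherever at most two components overlap. In his three-component example, optimizing it gave almost the same result as exact VB.

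This leads to the question addressed here. If we may use as many components as we like, how close to the target can the truncated objective take us, and does it help to keep more terms? The answer is not obvious. The optimizer may shrink, stretch and nest components on arbitrarily many scales in order to avoid multiple overlaps.

Earlier analyses of entropy approximations mostly concern a given mixture. Huber et al. (2008), Kolchinsky and Tracey (2017) and Lee (2026) study other pairwise bounds. Furuya et al. (2022) bound the error of the first-order truncation in terms of the separation of the components, and Dahlke and Pacheco (2023) examine the convergence of polynomial expansions. We are not aware of previous results on the optimum of the overlap expansion over all Gaussian mixtures.

We show that every even truncation has a resolution limit. For the pairwise method, the worst-case error in high dimension is about $\frac12\log(4/e)\approx0.19$ per coordinate, and for fourth order it rises to about $0.42$. The first constant is familiar as the gap between capacity and cutoff rate of the Gaussian channel at high signal-to-noise ratio (Gallager 1968). It also occurs in the equal-covariance form of the bound of Kolchinsky and Tracey (2017). Our lower bounds show that no choice of weights, scales or shapes removes it. The proofs draw on random coding and on the link between guessing moments and Rényi quantities found by Arıkan (1996).

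Section 2 derives an exact remainder for the expansion, which settles the sign conjecture, and defines the optimization problem. Section 3 treats individual targets. Section 4 determines the worst-case error, and Sec. 5 summarizes. The longer proofs are in the appendices.

## 2. Truncated overlap expansions

### 2.1. The expansion and its remainder

A mixture is a finite list of weighted Gaussians $r_i=w_iq_i$ with $w_i>0$, $\sum_iw_i=1$ and nonsingular covariances. Repeated entries are allowed. We write $q=\sum_ir_i$ and $S[q]=-\int q\log q$. With $\eta(t)=-t\log t$, the overlap term of a nonempty index set $I$ is
$$S_I=\int s_I,\qquad s_I=\sum_{J\subseteq I}(-1)^{|I|-|J|}\,\eta\Big(\sum_{j\in J}r_j\Big).$$
Möbius inversion gives $S=\sum_IS_I$. For $|I|\le4$ these are the terms of Zobay (2014).

To describe the remainder, let $\xi_i$ be independent standard exponential variables. For a list $r$ of nonnegative numbers, put
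$$N_\tau=\#\{i:r_i>\tau\xi_i\},\qquad n(\tau)=\mathbb EN_\tau=\sum_i(1-e^{-r_i/\tau}).$$
Let $\psi_m(N)=\binom{N-1}{m}$ for $N>m$ and $\psi_m(N)=0$ otherwise, and define
$$\rho_m(r)=\int_0^\infty\mathbb E\,\psi_m(N_\tau)\,d\tau,\qquad R_m[q]=\int\rho_m(r(x))\,dx. \tag{2}$$

**Theorem 1.** *For $|I|\ge2$, the sign of $S_I$ is $(-1)^{|I|+1}$. For every $m\ge1$,*
$$S[q]=\sum_{|I|\le m}S_I+(-1)^mR_m[q]. \tag{3}$$

*Proof.* We use a standard representation (cf. Merhav and Sason 2020),
$$\eta(t)=\int_0^\infty\big[1-e^{-t/\tau}-t(1-e^{-1/\tau})\big]\,d\tau .$$
Both sides vanish at $t=0,1$ and have second derivative $-1/t$. For $|I|\ge2$, constant and linear terms cancel in $s_I$, leaving
$$s_I=(-1)^{|I|+1}\int_0^\infty\prod_{i\in I}(1-e^{-r_i/\tau})\,d\tau .$$
This gives the sign. The sum of the products over $|I|=j$ is $\mathbb E\binom{N_\tau}{j}$, and $\sum_{j>m}(-1)^{j+1}\binom Nj=(-1)^m\psi_m(N)$. □

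By its definition, $\rho_m$ is nondecreasing in each argument and homogeneous of degree one. It is continuous, and it is positive exactly when more than $m$ arguments are positive. We need two further estimates.

**Lemma 1.** *For $m\ge2$ and $\tau>0$,*
$$\frac1{m!}\int_0^\infty(n(t)-m)_+^m\,dt\le\rho_m\le\int_0^\infty\mathbb E\binom{N_t}{m}dt, \tag{4}$$
$$n(\tau)\le m+\min\big\{\rho_m/\tau,\ m(\rho_m/\tau)^{1/m}\big\}. \tag{5}$$

*Proof.* We have $\max\{N-m,(N-m)_+^m/m!\}\le\psi_m(N)\le\binom Nm$. Jensen's inequality gives (4). Since $N_\tau$ is nonincreasing in $\tau$, we also have $\rho_m\ge\tau\,\mathbb E\psi_m(N_\tau)$, which gives (5) in the same way. □

### 2.2. The variational problem

From now on, $m\ge2$ is even. We call a probability density $p$ on $\mathbb R^d$ *admissible* if it is positive and continuous and $|\log p(x)|\le A(1+|x|)^A$ for some $A$. All three examples in Zobay (2014) are admissible. By (3), the truncated objective is
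$$F_m[q]=-\sum_{|I|\le m}S_I-\int q\log p=\mathrm{KL}(q|p)+R_m[q]. \tag{6}$$
The case $m=2$ is Zobay's problem (9). We study
$$V_m(p)=\inf_qF_m[q],\qquad c_{d,m}=\sup_pV_m(p),$$
where $q$ ranges over all mixtures and $p$ over admissible targets. If $p$ is a posterior, $V_m(p)$ is the gap between the log evidence and the best lower bound the method can supply.

Two points should be kept in mind.

(i) The infimum of (1) over mixtures is zero for every admissible $p$ (see Appendix C). A positive value of $V_m(p)$ is thus due entirely to the truncation.

(ii) Since $R_m=0$ for mixtures with at most $m$ components, $V_m(p)\to0$ as $m\to\infty$ for each fixed $p$. We shall see that this convergence is not uniform in $p$ when $d\ge3$.

Our constructions use unnormalized lists $\tilde q$. If $\tilde q$ has total mass $Z$, homogeneity and $-Z\log Z\le1-Z$ give
$$Z\,F_m[\tilde q/Z]\le\int\tilde q\log\frac{\tilde q}p+R_m[\tilde q]+1-Z, \tag{7}$$
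with the left side read as zero for the empty list.

Throughout, $a=d/2$, and $C$ denotes absolute constants whose value may change.

## 3. Individual targets

### 3.1. When the gap closes

One might hope to fit a target with very many small components, arranged so that no more than $m$ matter at any point. This is impossible unless the target needs no more than $m$ components in total.

**Theorem 2.** *Let $p$ be admissible. Then $V_m(p)=0$ if and only if $p$ is a mixture of at most $m$ Gaussians.*

The proof is in Appendix A. In particular, $c_{d,m}>0$ for all $d$ and $m$.

### 3.2. Bounds in terms of Augustin information

For $0<\alpha<1$, let
$$D_\alpha(g|\nu)=\frac1{\alpha-1}\log\int g^\alpha\nu^{1-\alpha}$$
be the Rényi divergence, and let $D_1=\mathrm{KL}$. The Augustin information of a mixture is
$$I_\alpha[q]=\inf_\nu\sum_iw_iD_\alpha(q_i|\nu),$$
where $\nu$ ranges over probability densities (Csiszár 1995, Nakiboğlu 2019). Define
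$$U_\alpha(p)=\inf_q\Big\{\sum_iw_i\,\mathrm{KL}(q_i|p)-I_\alpha[q]\Big\}. \tag{8}$$
For $\alpha=1$, $I_\alpha$ is the mutual information between component label and sample. The expression in braces is then exactly $\mathrm{KL}(q|p)$ (Jaakkola and Jordan 1998). The next result shows that truncation at order $m$ acts like lowering $\alpha$ from $1$ to about $1/m$.

**Theorem 3.** *For every $\alpha\in(1/m,1)$ there is a constant $C_{m,\alpha}$ such that, in every dimension and for every admissible $p$,*
$$U_\alpha(p)-C_{m,\alpha}\le V_m(p)\le U_{1/m}(p)+3. \tag{9}$$

The order $1/m$ has a simple origin. If $y_1\ge y_2\ge\dots$ are the ordered values of $r_i/\xi_i$, then
$$\rho_m=\mathbb E\sum_{j>m}\binom{j-2}{m-1}y_j .$$
This resembles a guessing moment of order $m-1$, which Arıkan (1996) related to Rényi order $1/m$. His inequality loses a factor that grows with the number of components. We avoid this loss by taking $\alpha>1/m$.

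### 3.3. Example: Product of generalized normal densities

Set
$$\kappa(x)=\frac{x\log x}{x-1}-1,\qquad x>1 .$$
This function is increasing, with $\kappa(2)=\log(4/e)\approx0.386$ and $\kappa(4)\approx0.848$.

**Corollary 1.** *For every $\varepsilon>0$ there are $\beta_0$ and $C'$, depending only on $m$ and $\varepsilon$, with the following property. If $\beta\ge\beta_0$ and $p(x)\propto\exp(-\sum_{j=1}^d|x_j|^\beta)$, then for all $d$,*
$$V_m(p)\ge\frac d2\big(\kappa(m)-\varepsilon\big)-C'.$$

Thus the error can grow linearly in $d$ for a fixed log-concave factor, even with full covariance matrices. Theorem 3 and Corollary 1 are proved in Appendix B. The next section shows that no admissible target is worse to leading order.

## 4. The worst-case error

Define $h_*$ and $\Lambda=\Lambda_{d,m}$ by
$$h_*^{\,m-1}=\frac{\Gamma(am+1)}{m!\,\Gamma(a+1)^m},\qquad \Lambda=\log h_*-a. \tag{10}$$
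By Stirling's formula,
$$\log\Gamma(am+1)-m\log\Gamma(a+1)=am\log m-\frac{m-1}2\log(2\pi a)+O(m),$$
and $\log m!=(m-1)\log m+O(m)$. Hence, uniformly in $d$ and $m$,
$$\Lambda=a\,\kappa(m)-\log m-\tfrac12\log d+O(1). \tag{11}$$

The extremal targets are the isotropic densities $p_\beta(x)\propto e^{-|x|^\beta}$ of Zobay (2014, Sec. 3.2), with large $\beta$.

**Theorem 4.** *Let $d\ge1$ and let $m\ge2$ be even.*

*(a) For every admissible $p$, $V_m(p)\le\Lambda_++C$. This remains true if all components are required to share one isotropic covariance matrix.*

*(b) If $p=p_\beta$ with $\beta\ge6md^3$, then $V_m(p)\ge\Lambda-C$. Moreover, every mixture with $F_m[q]\le V_m(p)+1$ satisfies $\mathrm{KL}(q|p)\ge\Lambda-C$.*

For fixed order, the constant term can also be identified. Put
$$\gamma_m=\Gamma(1-1/m)^m,\qquad\theta_m=\frac{1+\log((m-1)\gamma_m)}{m-1}.$$

**Theorem 5.** *Fix $m$, let $d\to\infty$, and let $\beta=\beta(d)\ge6md^3$. Then both $c_{d,m}$ and $V_m(p_\beta)$ equal $\Lambda+\theta_m+o(1)$. In particular,*
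$$c_{d,2}=\frac d2\log\frac4e-\frac12\log d+1+\frac12\log\frac\pi2+o(1). \tag{12}$$

On the line, the behavior is quite different.

**Theorem 6.** *For every even $m\ge2$, $c_{1,m}\le7e^{-m}$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

Since $\kappa(m)\ge\log m-1$ and $\kappa(m)\ge\frac12\log m$, (11) implies
$$\Lambda\ge-C\quad(d\ge2),\qquad \Lambda_+\ge a/4-C\quad(d\ge1). \tag{13}$$
Together with Theorem 4, this gives the following.

**Corollary 2.** *Uniformly in $d\ge2$ and even $m$,*
$$c_{d,m}=\frac d2\,\kappa(m)-\log m-\frac12\log d+O(1).$$
*For fixed $d\ge2$, therefore, $c_{d,m}=(d/2-1)\log m+O_d(1)$.*

We add some comments.

(i) The second statement of Theorem 4(b) shows that the problem is not merely a loose bound. The fitted density itself is far from the target, although exact VB has infimum zero.

(ii) In high dimension, keeping more terms can be harmful. For $\beta\ge24d^3$, passing from $m=2$ to $m=4$ asymptotically raises the optimal value for $p_\beta$ by the factor $\kappa(4)/\kappa(2)\approx2.2$.

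(iii) The special role of $d=2$ has an informal explanation. If Gaussians cover a region evenly, the number that exceed the level $e^{-t}$ at a given point is of order $t^{d/2}$. The remainder then behaves like $\int e^{-t}t^{md/2}dt/m!=\Gamma(md/2+1)/m!$, and the two factorials balance at $d=2$.

(iv) Restricting to proportional covariances, as Zobay (2014) does, costs at most a constant in the worst case. The bound in Theorem 5 is attained by placing the means at random. This parallels the asymptotic optimality of random lattices for Gaussian pair potentials that are not too steep (Cohn and de Courcy-Ireland 2018).

## 5. Summary and conclusions

For admissible targets and even truncation orders, we have obtained the following results. (i) The overlap expansion alternates in sign and has the remainder (2). (ii) The truncated objective has infimum zero only for mixtures of at most $m$ Gaussians. (iii) Its infimum is bounded from both sides by VB problems based on Augustin information. (iv) Its worst-case value is known up to an absolute constant, and up to $o(1)$ for fixed $m$ in high dimension.

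Two questions remain open. We have shown that $c_{2,m}$ is positive and bounded, but not whether it stays away from zero as $m\to\infty$. We also do not know how small the gap in (9) can be made for a general target.

Our constructions do not control the number of components. The results are consistent with the good performance reported for three components, but they limit what can be gained by adding more.

## Appendix A: Proof of Theorem 2

If $p$ is a mixture of at most $m$ Gaussians, then $F_m[p]=0$. Conversely, suppose that $F_m[q^{(n)}]\to0$. Then $R_m[q^{(n)}]\to0$, and $q^{(n)}\to p$ in $L^1$ by Pinsker's inequality.

*Components of nonvanishing weight.* Order the weights decreasingly, pad with zeros, and pass to a subsequence along which $w_i^{(n)}\to w_i$ for every $i$. If $w_i>0$, the densities $q_i^{(n)}\le q^{(n)}/w_i^{(n)}$ are tight and uniformly integrable. Their means and covariances are therefore bounded, and the covariances stay away from singular matrices. Along a further subsequence, they converge pointwise and in $L^1$ to a Gaussian $q_i$.

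If $w_{m+1}>0$, monotonicity and Fatou's lemma give
$$\liminf R_m[q^{(n)}]\ge\int\rho_m(w_1q_1,\dots,w_{m+1}q_{m+1})>0,$$
a contradiction. So only $l\le m$ of the limits $w_i$ are positive. The remaining part $u_n=\sum_{i>l}r_i^{(n)}$ converges in $L^1$, and along a subsequence almost everywhere, to $u=p-\sum_{i\le l}w_iq_i\ge0$. Its largest weight tends to zero. We must show that $u=0$.

*An estimate for components of small weight.* Fix $L,M>1$ and a ball $B$. Let $B'$ be the concentric ball whose radius is larger by one. Define $\tau<1/L$ by
$$\sqrt{\log(1/(L\tau))}=LM\sqrt{\log(LM)}.$$
We claim that every weighted Gaussian $r$ of sufficiently small mass $w$ satisfies
$$\int_Br\,1\{r\le M\}\le\frac4L\int_{B'}(1-e^{-r/\tau}). \tag{A.1}$$

Where $r\le1/L$, we have $1-e^{-r/\tau}\ge1-e^{-Lr}\ge Lr/2$. This region is therefore covered by half of the right side.

Now suppose that $D=B\cap\{1/L<r\le M\}$ is nonempty. The peak of $r$ then exceeds $1/L$, so its smallest principal standard deviation $\sigma$ satisfies $(\sqrt{2\pi}\sigma)^d\le Lw$. For small $w$, we thus have
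$$\delta:=2\sigma\sqrt{2\log(1/(L\tau))}\le1 .$$
Consider a line that is parallel to the corresponding principal axis and meets $D$. On this line, $r$ is a Gaussian curve of width $\sigma$. The part of the line in $D$ has length at most $2\sigma\sqrt{2\log(LM)}=\delta/(LM)$, so the integral of $r$ over it is at most $\delta/L$.

On the same line, $\{r\ge\tau\}$ is an interval of length at least $\delta$ that contains a point of $B$. Its intersection with $B'$ has length at least $\delta$, and $1-e^{-r/\tau}\ge1/2$ there. Integrating over all such lines covers $D$ by the other half of the right side. This proves (A.1).

*Conclusion.* Sum (A.1) over the components of $u_n$ and apply (5). For large $n$,
$$\int_Bu_n1\{u_n\le M\}\le\frac4L\Big(m|B'|+\frac{R_m[q^{(n)}]}\tau\Big).$$
Fatou's lemma gives $\int_Bu\,1\{u<M\}\le4m|B'|/L$. Since $L$, $M$ and $B$ are arbitrary, $u=0$. □

## Appendix B: Proofs of Theorem 3 and Corollary 1

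*Lower bound in Theorem 3.* Fix a mixture, write $R=R_m[q]$, and set $y=q+\rho_m$ pointwise. For $\tau\le y$, (5) gives $n(\tau)\le2m(y/\tau)^{1/m}$. For all $\tau$, we have $n(\tau)\le y/\tau$. Also,
$$\int_0^\infty(1-e^{-r/\tau})\tau^{\alpha-1}d\tau=\frac{\Gamma(1-\alpha)}{\alpha}\,r^\alpha\ge r^\alpha .$$
Splitting the integral at $\tau=y$, we obtain
$$\sum_ir_i^\alpha\le\int_0^\infty n(\tau)\tau^{\alpha-1}d\tau\le Ky^\alpha,\qquad K=\frac{2m}{\alpha-1/m}+\frac1{1-\alpha}.$$
For any density $\nu$, Hölder's inequality now yields
$$\sum_iw_i\,e^{-(1-\alpha)[\log w_i+D_\alpha(q_i|\nu)]}=\int\sum_ir_i^\alpha\nu^{1-\alpha}\le K(1+R)^\alpha .$$
Apply Jensen's inequality on the left and optimize over $\nu$. This gives
$$\sum_iw_i\log w_i\ge-I_\alpha[q]-\frac{\log K+\alpha\log(1+R)}{1-\alpha}.$$
Since $q\ge r_i$, we have $\mathrm{KL}(q|p)\ge\sum_iw_i[\log w_i+\mathrm{KL}(q_i|p)]$. Therefore
$$F_m[q]\ge U_\alpha(p)+R-\frac{\log K+\alpha\log(1+R)}{1-\alpha}.$$
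The last two terms together are bounded below on $R\ge0$ by a constant depending only on $m$ and $\alpha$. □

*Upper bound in Theorem 3.* Let $\alpha=1/m$ and fix a mixture $q=\sum_jw_jq_j$. Maximize $\sum_jw_j\log z_j$ over positive vectors $z$ for which
$$\nu=\Big(\sum_jw_jz_jq_j^\alpha\Big)^m$$
has integral one. The constraint forces $w_jz_j\le1$, and the objective tends to $-\infty$ if some $z_j\to0$, so a maximizer exists. The Lagrange conditions say that $z_j\int q_j^\alpha\nu^{1-\alpha}$ does not depend on $j$. Averaging with the weights $w_j$ shows that its value is one. Hence $z_j=u_j^{\alpha-1}$, where $u_j=e^{-D_\alpha(q_j|\nu)}$.

Let $\tilde q$ consist of $M_j$ copies of $u_jq_j$ for each $j$, where the $M_j$ are independent Poisson variables with means $w_j/u_j$. Then $\mathbb E\tilde q=q$ and $\mathbb EZ=1$. At each point, $N_\tau$ is Poisson with mean $\sum_j(w_j/u_j)(1-e^{-u_jq_j/\tau})$.

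We have $\int_0^\infty(1-e^{-r/\tau})^md\tau\le2r$. By (4) and Minkowski's inequality in $L^m(d\tau)$,
$$\mathbb E\rho_m\le\frac2{m!}\Big(\sum_jw_ju_j^{\alpha-1}q_j^\alpha\Big)^m=\frac{2\nu}{m!},$$
so $\mathbb ER_m[\tilde q]\le1$.

Next, the Poisson identity $\mathbb E[M\phi(M)]=\mathbb EM\cdot\mathbb E\phi(M+1)$ and Jensen's inequality give
$$\mathbb E\int\tilde q\log\frac{\tilde q}p\le\sum_jw_j\big[\mathrm{KL}(q_j|p)+\log u_j\big]+\sum_jw_j\int q_j\log\Big(1+\frac q{u_jq_j}\Big).$$
Since $\log(1+x)\le x^{1-\alpha}/(1-\alpha)$, the last sum is at most $2\int\nu^\alpha q^{1-\alpha}\le2$. Furthermore, $\sum_jw_j\log u_j\le-I_\alpha[q]$. Taking expectations in (7), we find
$$V_m(p)\le\sum_jw_j\mathrm{KL}(q_j|p)-I_\alpha[q]+3 .$$
It remains to take the infimum over $q$. □

*Proof of Corollary 1.* Let $\alpha\in(1/m,1)$. For any fixed $\nu$,
$$U_\alpha(p)\ge\inf_g\big[\mathrm{KL}(g|p)-D_\alpha(g|\nu)\big],$$
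where $g$ ranges over Gaussians. For $g=\mathcal N(\mu,\Sigma)$, put $g'=\mathcal N(\mu,\Sigma/\alpha)$. Jensen's inequality gives $\log\int g^\alpha\nu^{1-\alpha}\ge\int g'\log(g^\alpha\nu^{1-\alpha}/g')$. Evaluating the Gaussian integrals, we obtain
$$\mathrm{KL}(g|p)-D_\alpha(g|\nu)\ge a\,\kappa(1/\alpha)+\int g'\log\nu-\int g\log p. \tag{B.1}$$

Choose
$$\nu(x)=\prod_j\frac{e^{-M(|x_j|-1)_+}}{2+2/M},\qquad M\ge1 .$$
The last two terms of (B.1) then split over coordinates. Let a coordinate of $g$ have mean $\mu_0$ and standard deviation $\sigma$, and put $s=(|\mu_0|-1)_++\sigma$. With $\zeta$ standard normal and $\log\Gamma(1+x)\ge-x$, its contribution is at least
$$-\frac1\beta-\frac1M+\mathbb E|\mu_0+\sigma\zeta|^\beta-M\sqrt m\,s .$$

If $s<M^{-2}$, the last term is at least $-\sqrt m/M$. If $s\ge M^{-2}$, then either $(|\mu_0|-1)_+\ge s/2$ or $\sigma\ge s/2$. In both cases $|\mu_0|+4M^2\sigma\ge1+s/2$, so for $\beta\ge1$,
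$$\mathbb E|\mu_0+\sigma\zeta|^\beta\ge\mathbb P(\zeta>4M^2)\,\beta s/2 .$$
This exceeds $M\sqrt m\,s$ once $\beta$ is large in terms of $M$ and $m$.

Each coordinate thus contributes at least $-1/\beta-(1+\sqrt m)/M$. Choose $\alpha$ close to $1/m$, then $M$ large, then $\beta_0$ large, and apply Theorem 3. □

## Appendix C: Upper bounds in Section 4

We first transfer a stationary pattern of Gaussians to an arbitrary target. Definition (2) extends to summable countable lists, for which $N_\tau$ is almost surely finite.

Let $\mathcal P$ be a stationary point process in $\mathbb R^d$ with intensity $\lambda$. Set
$$h=\frac1{\lambda(2\pi)^a},\qquad b_y=he^{-|y|^2/2},\qquad f=\sum_{y\in\mathcal P}b_y,$$
so that $\mathbb Ef=1$. Write $b$ for the list $(b_y)_{y\in\mathcal P}$ and $b'$ for $(e^{-|y|^2/4})_{y\in\mathcal P}$.

**Lemma 2.** *Suppose that $\mathbb E(\sum_yb'_y)^2$ and $\mathbb E\rho_m(b')$ are finite. Let $p$ be admissible, and let $V$ be the infimum of $F_m$ over mixtures with a common isotropic covariance. Then*
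$$V\le\mathbb E[f\log f]+\mathbb E\rho_m(b).$$
*Similarly, the infimum of $\mathrm{KL}(q|p)$ over these mixtures is at most $\mathbb E[f\log f]$.*

*Proof.* Let $\Omega$ be a closed ball, $\bar p=p1_\Omega$ and $P=\int\bar p$. For $0<\varepsilon\le1$, consider the finite list
$$r_y(x)=\bar p(\varepsilon y)\,h\,e^{-|x/\varepsilon-y|^2/2},\qquad y\in\mathcal P,\ \varepsilon y\in\Omega .$$
Its expected total mass is $P$.

By stationarity, its values at a fixed $x$ have the law of $(\bar p(x+\varepsilon y)b_y)_{y\in\mathcal P}$. For $x\notin\partial\Omega$, these entries converge to $\bar p(x)b_y$ as $\varepsilon\to0$. They vanish unless $|y|\ge\operatorname{dist}(x,\Omega)$, so they are bounded by
$$h\,(\max\bar p)\,e^{-\operatorname{dist}(x,\Omega)^2/4}\,b'_y .$$

We may therefore use dominated convergence. For the remainder, this follows from the monotonicity and homogeneity of $\rho_m$ and the almost sure convergence of $N_\tau$ for each $\tau$. For the other term, it follows from $|t\log t|\le\sqrt t+t^2$ and the polynomial bound on $\log p$. Thus
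$$\mathbb ER_m[\tilde q]\to P\,\mathbb E\rho_m(b),\qquad\mathbb E\int\tilde q\log\frac{\tilde q}p\to P\,\mathbb E[f\log f].$$
Taking expectations in (7) gives $PV\le P(\mathbb E[f\log f]+\mathbb E\rho_m(b))+1-P$. Now let $\Omega$ increase to $\mathbb R^d$. Omitting the remainder throughout proves the second statement. □

*Proof of Theorem 4(a) and the upper bound in Theorem 5.* Let $\mathcal P$ be a Poisson process. Then $N_\tau$ is Poisson. Computing the volume of $\{y:b_y>\tau\xi\}$, with $\xi$ standard exponential, shows that its mean is
$$\frac{\mathbb E\big[\log_+(h/(\tau\xi))\big]^a}{h\,\Gamma(a+1)} .$$
We have $\int_0^\infty[\log_+(c/\tau)]^{am}d\tau=c\,\Gamma(am+1)$ and $\mathbb E\xi^{-1/m}=\Gamma(1-1/m)$. By (4) and Minkowski's inequality,
$$\mathbb E\rho_m(b)\le\gamma_m(h_*/h)^{m-1}. \tag{C.1}$$
The same calculation for $\mathcal P/\sqrt2$ shows that $\mathbb E\rho_m(b')<\infty$. The second-moment condition of Lemma 2 is immediate.

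The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that
$$\mathbb E\sum_{y\in\mathcal P}\Phi(y,\mathcal P)=\lambda\int\mathbb E\,\Phi(y,\mathcal P\cup\{y\})\,dy .$$
Together with Jensen's inequality, it gives
$$\mathbb E[f\log f]\le\lambda\int b_y\log(1+b_y)\,dy=\mathbb E\log(1+he^{-Y}), \tag{C.2}$$
where $Y$ is gamma distributed with shape $a$. The right side is at most $h$, so letting $h\to0$ proves remark (i) of Sec. 2.2.

Now choose $h=e^{a+L}$ with
$$L=\Lambda_++\frac{\log((m-1)\gamma_m)}{m-1}.$$
Note that $1\le\gamma_m\le\gamma_2=\pi$, by monotonicity of the power means of $1/\xi$. The right side of (C.1) is at most $1/(m-1)$. Using $\log(1+x)\le4x^{1/4}$, the right side of (C.2) satisfies
$$L+\mathbb E\log(1+e^{Y-a-L})\le L+4(4/3)^ae^{-(a+L)/4}\le L+Ce^{-a/50},$$
because $L\ge a/4-C$ by (13). Lemma 2 yields
$$V_m(p)\le V\le\Lambda_++\theta_m+Ce^{-a/50}.$$
Since $\theta_m$ is bounded, and $\Lambda>0$ for large $d$, both claims follow. □

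*Proof of Theorem 6.* Let $\mathcal P=\delta(\mathbb Z+U)$, with $U$ uniform on $[0,1]$ and $\delta^2=32/m$. Then $h=\delta/\sqrt{2\pi}\le1.6$. By Poisson summation,
$$\mathbb E[f\log f]\le\operatorname{Var}f=2\sum_{n\ge1}e^{-4\pi^2n^2/\delta^2}\le2e^{-m}.$$

Order the entries of $b$ as $b_{(0)}\ge b_{(1)}\ge\dots$, so that $b_{(n)}\le he^{-n^2\delta^2/8}$. We use $\psi_m(N)\le\binom N{m+1}$. At most $2^n$ index sets of size $m+1$ have largest index $n$, and each contributes to $\rho_m(b)$ at most
$$\int_0^\infty\min\Big(1,\frac{b_{(n)}}\tau\Big)\min\Big(1,\frac h\tau\Big)d\tau=b_{(n)}\Big(2+\log\frac h{b_{(n)}}\Big)\le2\sqrt{hb_{(n)}} .$$
Hence
$$\rho_m(b)\le2h\sum_{n\ge m}2^ne^{-2n^2/m}\le2h\sum_{n\ge m}(2e^{-2})^n\le5e^{-m}.$$
The same argument bounds $\rho_m(b')$ by a convergent series, and $\sum_yb'_y$ is bounded. Lemma 2 completes the proof. □

## Appendix D: Lower bounds in Section 4

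Let $p=p_\beta$ with $\beta\ge6md^3$. Fix a mixture and write $R=R_m[q]$. Each component has the form
$$r_i=H_ie^{-Q_i},\qquad Q_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i).$$
Whatever its shape,
$$\int r_i\log r_i=w_i(\log H_i-a),\qquad|\{Q_i\le t\}|=\frac{w_i\,t^a}{H_i\,\Gamma(a+1)}. \tag{D.1}$$

Let $B$ be the centered ball of radius $1+d^{-2}$, let $v=|B|$, and let $T=md=2am$. Call component $i$ *inner* if $\{Q_i\le T\}\subseteq B$, and *outer* otherwise. Let $\omega_0$ be the total weight of the outer components. For inner components, put $\ell_i=\log(vH_i/h_*)$.

The idea is that a small KL distance requires low peaks, whereas low peaks force a large remainder.

*Step 1: The KL distance in terms of peak heights.* Let $v_d$ be the volume of the unit ball. The normalizing constant of $p_\beta$ is $v_d\Gamma(1+d/\beta)\ge ve^{-2/d}$. By (D.1), an inner component therefore satisfies
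$$\int r_i\log\frac qp\ge\int r_i\log\frac{r_i}p\ge w_i\Big(\Lambda+\ell_i-\frac2d\Big).$$

For an outer component, some half-space outside $B$ contains a point with $Q_i\le T$. Its probability under $q_i$ is at least $\mathbb P(\zeta>\sqrt{2T})\ge e^{-2T-2}\ge e^{-3T}$, where $\zeta$ is standard normal. Outside $B$, we have $|x|^\beta\ge2^{\beta/d^2}\ge e^{4T}$. Thus $\int q_i|x|^\beta\ge e^T$.

For any density $g$, the variational formula for the KL distance gives
$$\mathrm{KL}(g|p)\ge\frac12\int g|x|^\beta-\log\int p\,e^{|x|^\beta/2}\ge\frac12\int g|x|^\beta-1,$$
since the integral under the logarithm equals $2^{d/\beta}$. Apply this to the normalized sum of the outer components. They contribute at least $\omega_0(\log\omega_0+e^T/2-1)$ to $\mathrm{KL}(q|p)$. Altogether,
$$\mathrm{KL}(q|p)\ge\Lambda+\sum_{\rm inner}w_i\ell_i+\omega_0(\log\omega_0+A_0)-\frac2d, \tag{D.2}$$
where $A_0=e^T/2-1-\Lambda$.

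By (11), $\log h_*\le am\log2+C$. Consequently $A_0\ge-C$, and $A_0\to\infty$ as $d\to\infty$. We also note that $\omega_0(\log\omega_0+A_0)\ge-e^{-A_0-1}$.

*Step 2: Low peaks carry little weight.* For $h>0$, substitute $\tau=he^{-t}/v$, and let $\bar n(t)$ be the average of $n(\tau)$ over $x\in B$. By (4) and Jensen's inequality,
$$R\ge\frac h{m!}\int_0^Te^{-t}\big(\bar n(t)-m\big)_+^m\,dt. \tag{D.3}$$

For $u\ge0$, let $\omega(u)$ be the total weight of inner components with $\ell_i\le-u$, and take $h=h_*e^{-u}$. Such a component has $vH_i/h\le1$. For $0<t\le T$, the set $\{Q_i\le t\}$ lies in $B$, and on it $r_i/\tau\ge vH_i/h$. Hence $1-e^{-r_i/\tau}\ge vH_i/(2h)$ there. By (D.1),
$$\bar n(t)\ge\frac{\omega(u)\,t^a}{2h\,\Gamma(a+1)} .$$

There is an absolute $c>0$ such that $\int_j^{2j}t^je^{-t}dt\ge c\,j!$ for all integers $j\ge1$. Indeed, the ratio of the integral to $j!$ is positive and tends to $1/2$. Restrict (D.3) to $[am,2am]$, where the measure $e^{-t}dt$ has mass at most $e^{-am}$. Minkowski's inequality, (10) and $(m!)^{1/m}\ge m/e$ give
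$$\Big(\frac Rh\Big)^{1/m}+e^{1-a}\ge\frac{c^{1/m}\,\omega(u)\,h_*^{1-1/m}}{2h}.$$
Since $h_*^{1/m}\le C2^a$, we conclude that
$$\omega(u)\le C\big(R^{1/m}e^{-(1-1/m)u}+e^{-u}\big)\le C(1+R)^{1/2}e^{-u/2}. \tag{D.4}$$

*Step 3: Proof of Theorem 4(b).* By (D.4) and $\omega(u)\le1$,
$$\sum_{\rm inner}w_i(-\ell_i)_+=\int_0^\infty\omega(u)\,du\le C+\log(1+R).$$
Insert this in (D.2) and recall that the KL distance is nonnegative. Every mixture thus satisfies
$$\mathrm{KL}(q|p)\ge\Lambda_+-C-\log(1+R). \tag{D.5}$$
Adding $R\ge\log(1+R)$ gives $V_m(p)\ge\Lambda_+-C$.

If $F_m[q]\le V_m(p)+1$, then Theorem 4(a) and (D.5) give $R-\log(1+R)\le C$. Hence $R\le C$, and (D.5) yields $\mathrm{KL}(q|p)\ge\Lambda-C$. □

*Step 4: The lower bound in Theorem 5.* Fix $m$. For each $d$, choose a mixture with $F_m[q]\le V_m(p)+1/d$. Work along a subsequence on which $V_m(p)-\Lambda$ tends to its lower limit.

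By Step 3, $R\le C$. Theorem 4(a), (D.2) and (D.4) then show that $\omega_0\to0$ and $\sum_{\rm inner}w_i|\ell_i|\le C$. Along a further subsequence, the measures $\sum_{\rm inner}w_i\delta_{\ell_i}$ converge weakly to a probability measure $\chi$ with finite mean $\bar\ell$. Their lower tails are uniformly exponential by (D.4), so (D.2) gives
$$\liminf\big(\mathrm{KL}(q|p)-\Lambda\big)\ge\bar\ell. \tag{D.6}$$

Take $h=h_*$ in (D.3). Then $1-e^{-r_i/\tau}=\mathbb P(Q_i<t+\ell_i-\log\xi)$, with $\xi$ standard exponential. By (D.1),
$$\bar n(t)\ge\frac{t^a}{h_*\Gamma(a+1)}\,\Xi(t),$$
where
$$\Xi(t)=\sum_{\rm inner}w_ie^{-\ell_i}\,\mathbb E\Big[\min\Big\{\frac Tt,\ 1+\frac{\ell_i-\log\xi}t\Big\}_+^a\Big].$$

Put $t=am+z\sqrt{am}$ with $z$ fixed. Then $T/t\to2$, and $(1+y/t)^a\to e^{y/m}$ locally uniformly in $y$. Restricting $\ell_i$ and $\log\xi$ to compact sets and then enlarging these sets, we obtain
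$$\liminf\Xi(t)\ge\Gamma(1-1/m)\int e^{-(1-1/m)\ell}\,d\chi(\ell)\ge\Gamma(1-1/m)\,e^{-(1-1/m)\bar\ell}.$$

The logarithm of the prefactor $t^a/(h_*\Gamma(a+1))$ is $a\big(1-\frac{\log m}{m-1}\big)+O(\sqrt a)$, which tends to infinity. The subtraction of $m$ in (D.3) is therefore negligible. Moreover, by (10),
$$\frac{h_*}{m!}\,e^{-t}\Big(\frac{t^a}{h_*\Gamma(a+1)}\Big)^m=\frac{t^{am}e^{-t}}{\Gamma(am+1)}.$$
In the variable $z$, this gamma density converges pointwise to the standard normal density. Fatou's lemma gives
$$\liminf R\ge\gamma_me^{-(m-1)\bar\ell}.$$
Combining this with (D.6),
$$\liminf\big(V_m(p)-\Lambda\big)\ge\min_{x\in\mathbb R}\big\{x+\gamma_me^{-(m-1)x}\big\}=\theta_m .$$
This matches the upper bound of Appendix C.

Finally, for $m=2$ we have $\theta_2=1+\log\pi$ and $h_*\sim2^{d-1}\sqrt{2/(\pi d)}$, which gives (12). □
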